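# A short proof of the complexity bound for the inexact dual logarithmic barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract** Bellavia, Gondzio and Porcelli gave an $O(\sqrt n\log(n\mu_0/\epsilon))$ bound on the number of Newton steps of their short-step inexact dual barrier method for semidefinite programming, started from a well-centered, strictly dual feasible point. We give a short, self-contained proof for the same algorithm, residual tolerances and parameter range. Subtracting two consecutive Newton equations yields a recursion for the lengths of the computed steps, and one induction completes the argument. The computed steps are never compared with exact ones. The duality gap estimate is obtained with a factor $\mu$ in its residual term. This factor is missing from the published statement, and an example shows that it is needed.

**Keywords** Semidefinite programming · Dual logarithmic barrier method · Inexact Newton method · Iteration complexity

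**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. Writing $U\bullet V=\operatorname{trace}(U^TV)$, we study the semidefinite program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

together with its dual

$$\max\ b^Ty\quad\text{s.t.}\quad \sum_{i=1}^m y_iA_i+S=C,\quad S\succeq0.$$

The dual logarithmic barrier method updates only $(y,S)$, which is attractive when $S$ is sparse. Its elementary analysis with exact Newton steps goes back to Roos and Vial [7] for linear programming; see also [6], and [3, Chapter 5] for SDP. Bellavia, Gondzio and Porcelli [1] allowed residuals in the Newton equations. Their main result, [1, Theorem 1], bounds the number of inexact steps of a short-step variant by $\lceil18\sqrt n\log(n\mu_0/\epsilon)\rceil$ and the final complementarity gap by $\frac32\epsilon$. It assumes a well-centered start and sufficiently small residual tolerances. A regularized version of their long-step variant appears in [2].

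The proof in [1] uses two centrality measures, one for the computed step and one for the exact step, and relates them through a singular value decomposition. It imports the least-squares characterization and the quadratic convergence of the exact measure from [3]. It also introduces a third Newton step per iteration, which the algorithm never takes. Four further lemmas combine these ingredients.

The closest other analysis we know is that of Wu, Sampourmahani, Mohammadisiahroudi and Terlaky [10]. They treat linear programming, with one inexact step per barrier update and an error bounded relative to the exact step. They too track the exact measure, and they build on the exact theory of [6]. Inexact path following has also been analysed for self-concordant barriers [4, 9] and for SDP with approximate Hessians [5], with other error models and constants.

The proof below uses only the steps that are actually computed. Each step supplies a matrix $X$ satisfying the primal equations up to the residual. We subtract two consecutive such matrices, which removes $b$, and take the inner product with the later step. The Cauchy–Schwarz inequality then bounds that step in terms of its predecessor. This single estimate covers the Newton step, the barrier update and both residuals. It requires no projection, least-squares problem or self-concordance, and no result from the papers above.

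The algebraic ingredients are classical. The identity $(1-d)(1+d)=1-d^2$ drives the analysis in [6, 7], and we use it in the matrix form familiar from Schulz's iteration for the inverse [8]. Pairing a primal difference with a dual step is the usual orthogonality argument of interior point methods. An error term like our $(1+\delta)e$ occurs, for the exact measure, in the proof of [10, Theorem 3.1]. Our contribution is to combine these ideas into a recursion that involves the computed steps alone.

Section 2 describes one inexact step and Sect. 3 derives the recursion. Section 4 proves the complexity theorem and compares its wording with that of [1], where one misprint has to be corrected. Section 5 concludes.

**Notation** We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\|\cdot\|$ for the Euclidean norm. Put $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Tv=\sum_iv_iA_i$. Let $A$ be the $m\times n^2$ matrix with rows $\operatorname{vec}(A_i)^T$. Its pseudoinverse satisfies $AA^\dagger=I$, so

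$$\|v\|\le\|A^\dagger\|_2\,\|\mathcal A^Tv\|_F\qquad\text{for all }v\in\mathbb R^m.\tag{1}$$

## 2 The inexact dual barrier step

Let $\mu>0$, and let $(y,S)$ be strictly dual feasible, that is, $\mathcal A^Ty+S=C$ and $S\succ0$. An *inexact Newton step at $(S,\mu)$ with residual $r$* is a pair $(\Delta y,\Delta S)$ such that

$$\mathcal A\big(S^{-1}(\mathcal A^T\Delta y)S^{-1}\big)=\frac b\mu-\mathcal A(S^{-1})+r,\qquad\Delta S=-\mathcal A^T\Delta y.\tag{2}$$

The coefficient matrix of the system for $\Delta y$ is $A(S^{-1}\otimes S^{-1})A^T\succ0$, so there is exactly one step for each $r$. To the step we attach

$$D=S^{-1/2}\Delta S\,S^{-1/2},\qquad\delta=\|D\|_F,\qquad e=\|A^\dagger\|_2\|S\|_2\|r\|,$$

$$X=\mu\,(S^{-1}-S^{-1}\Delta S\,S^{-1}).$$

Here $\delta$ is the inexact centrality measure of [1] and $e$ is a scaled residual norm. The value of $\delta$ for $r=0$ is denoted by $\delta_{ex}(S,\mu)$. It appears only in the assumption on the starting point.

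The first equation in (2) says exactly that

$$\mathcal A(X)=b+\mu r.\tag{3}$$

The new point $(y+\Delta y,S_+)$, with $S_+=S+\Delta S$, satisfies the dual equations. Moreover,

$$S_+=S^{1/2}(I+D)S^{1/2},\qquad X=\mu S^{-1/2}(I-D)S^{-1/2}.\tag{4}$$

The eigenvalues of $D$ lie in $[-\delta,\delta]$. Therefore

$$\delta<1\quad\Longrightarrow\quad S_+\succ0,\quad X\succ0,\quad\|S_+\|_2\le(1+\delta)\|S\|_2.\tag{5}$$

Finally, (3), (4) and $C=S+\mathcal A^Ty$ give

$$S\bullet X=\mu\operatorname{trace}(I-D)\le n\mu(1+\delta),\qquad C\bullet X-b^Ty=S\bullet X+\mu\,r^Ty.\tag{6}$$

## 3 Analysis of two consecutive inexact Newton steps

**Lemma 1** *Suppose that a step at $(S,\mu)$ with $\delta<1$ is followed by a step at $(S_+,\sigma\mu)$, where $0<\sigma\le1$. Mark the quantities of the later step by the subscript $+$. Then*

$$\sigma\delta_+\le\delta^2+(1-\sigma)\sqrt n+(1+\delta)e+\sigma e_+.\tag{7}$$

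*Proof* Put $V=S_+^{1/2}$ and $H=VS^{-1}V-I$. With $B=VS^{-1/2}$ we have $I+H=BB^T$ and $I+D=B^TB$. Hence the symmetric matrices $H$ and $D$ have the same eigenvalues, and $\|H^2\|_F\le\|H\|_F^2=\delta^2$.

Since $\Delta S=V^2-S$, we have $X/\mu=2S^{-1}-S^{-1}V^2S^{-1}$. This and (4), applied to the later step, give

$$VXV/\mu=2(I+H)-(I+H)^2=I-H^2,\qquad VX_+V/\mu=\sigma(I-D_+).$$

Subtracting, we find

$$\sigma D_+=H^2-(1-\sigma)I+V(X-X_+)V/\mu.$$

Take the inner product with $D_+=-V^{-1}(\mathcal A^T\Delta y_+)V^{-1}$. By (3), $\mathcal A(X-X_+)/\mu=r-\sigma r_+$, so

$$\sigma\delta_+^2=D_+\bullet\big(H^2-(1-\sigma)I\big)-\Delta y_+^T(r-\sigma r_+).$$

By (1), $\|\Delta y_+\|\le\|A^\dagger\|_2\|VD_+V\|_F\le\|A^\dagger\|_2\|S_+\|_2\,\delta_+$. The Cauchy–Schwarz inequality now yields

$$\sigma\delta_+^2\le\delta_+\Big(\delta^2+(1-\sigma)\sqrt n+\|A^\dagger\|_2\|S_+\|_2\|r\|+\sigma e_+\Big).$$

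The third term in the bracket is at most $(1+\delta)e$ by (5). If $\delta_+>0$, divide by $\delta_+$. If $\delta_+=0$, then (7) is trivial. ∎

## 4 Complexity of the short-step method

We restate Algorithm 4 of [1]. The indices $k,\ell$ refer to the step taken at $(S_{k,\ell},\mu_k)$. As in [1], the matrix $X$ attached to that step is called $X_{k,\ell+1}$.

> **Algorithm 1** The short-step inexact dual logarithmic barrier algorithm of [1]
>
> **Input:** a strictly dual feasible pair $(y_{0,0},S_{0,0})$; $\mu_0,\epsilon,\beta,\gamma>0$; $\theta\in(0,1)$.
>
> For $k=0,1,\dots$, as long as $n\mu_k>\epsilon$:
>
> 1. Take a step at $(S_{k,0},\mu_k)$ to obtain $(y_{k,1},S_{k,1})$. Require $e_{0,0}=0$, and $e_{k,0}\le\gamma\,\delta_{k-1,1}^2$ if $k\ge1$.
> 2. Take a step at $(S_{k,1},\mu_k)$ to obtain $(y_{k,2},S_{k,2})$. Require $e_{k,1}\le\beta\,\delta_{k,0}^2$.
> 3. Set $(y_{k+1,0},S_{k+1,0})=(y_{k,2},S_{k,2})$ and $\mu_{k+1}=(1-\theta)\mu_k$.
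>
> **Output:** $X_{\bar k,2}$ and $S_{\bar k,2}$, where $\bar k$ is the last iteration performed.

The two residual tests are (32) and (34) of [1]. We assume

$$\delta_{ex}(S_{0,0},\mu_0)\le\frac12,\qquad c:=2\beta+\beta^2+9\gamma<\frac13,\qquad\theta=\frac{1-c}{4\sqrt n+2-4\gamma}.\tag{8}$$

This $\theta$ is the one in [1, (43)], with the numerator expanded. The other two hypotheses of [1, Theorem 1], namely $\theta\in(0,1)$ and $4\gamma+\gamma^2+4\beta\le4$, follow from $c<\frac13$.

From (8) we get $\theta(4\sqrt n+2)=1-c+4\gamma\theta$. This number exceeds $\frac23$ and is at most $1-2\beta-5\gamma$. Hence

$$\frac1\theta<6\sqrt n+3,\qquad\rho:=\frac{1-\theta}2-\theta\sqrt n\ \ge\ \frac14+\frac\beta2+\frac{5\gamma}4.\tag{9}$$

**Lemma 2** *Under (8), Algorithm 1 is well defined, and every iteration satisfies $\delta_{k,0}\le\frac12$ and $\delta_{k,1}\le\rho<\frac12$.*

*Proof* We use induction over the steps, in the order in which they are taken. The initial step is exact, so $\delta_{0,0}\le\frac12$.

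Consider a later step, and suppose that all earlier steps have $\delta\le\frac12$. By (5) the current point is strictly dual feasible. An admissible step exists, since $r=0$ is allowed. The tolerances depend only on earlier steps. So, of the current step and its predecessor, one has scaled residual at most $\gamma/4$ and the other at most $\beta/4$. Lemma 1 and (9) give

$$\sigma\delta_+\le\frac14+\frac32\cdot\frac{\beta+\gamma}4+(1-\sigma)\sqrt n\le\rho+(1-\sigma)\sqrt n.\tag{10}$$

For the second step of an iteration, $\sigma=1$ and (10) reads $\delta_+\le\rho$. For the first step, $\sigma=1-\theta$ and (10) reads $(1-\theta)\delta_+\le(1-\theta)/2$. ∎

**Theorem 1** *Assume (8) and $n\mu_0>\epsilon$ (otherwise no step is taken). Put $L=\log(n\mu_0/\epsilon)$. All dual iterates of Algorithm 1 are strictly feasible, and the following hold.*

*(i) The algorithm stops after at most $\lceil9\sqrt nL\rceil$ iterations. After its initial exact step it takes at most $\lceil17\sqrt nL\rceil\le\lceil18\sqrt nL\rceil$ inexact Newton steps. If $\sqrt nL\ge1$, the bound $\lceil18\sqrt nL\rceil$ holds with the initial step included.*

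*(ii) At the last iteration $\bar k$ we have $X_{\bar k,2}\succ0$ and*

$$S_{\bar k,1}\bullet X_{\bar k,2}\le\tfrac32\epsilon,\qquad C\bullet X_{\bar k,2}-b^Ty_{\bar k,1}\le\tfrac32\epsilon+\mu_{\bar k}\,r_{\bar k,1}^Ty_{\bar k,1}.$$

*Proof* Strict feasibility and $X_{\bar k,2}\succ0$ follow from Lemma 2 and (5).

(i) The number of iterations is $K=\lceil L/\lambda\rceil$, where

$$\lambda=-\log(1-\theta)=\sum_{j\ge1}\frac{\theta^j}j\ge\sum_{j\ge1}\frac{\theta^j}{2^{j-1}}=\Big(\frac1\theta-\frac12\Big)^{-1}.$$

By (9), $1/\lambda<6\sqrt n+\frac52\le\frac{17}2\sqrt n$. Thus $K\le\lceil9\sqrt nL\rceil$ and $2K-2<17\sqrt nL$. The latter gives $2K-1\le\lceil17\sqrt nL\rceil$. If $\sqrt nL\ge1$, then $2K\le\lceil17\sqrt nL+1\rceil\le\lceil18\sqrt nL\rceil$.

(ii) Since $\sqrt n\ge1$, the definition of $\rho$ gives $1+\rho\le\frac32(1-\theta)$. By (6) and Lemma 2, every iteration therefore satisfies

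$$S_{k,1}\bullet X_{k,2}\le n\mu_k(1+\rho)\le\tfrac32\,n\mu_{k+1}.\tag{11}$$

As $n\mu_{\bar k+1}\le\epsilon$, the first inequality follows. The second follows from the first and the identity in (6). ∎

The proof is now complete. The remarks below relate the statement to [1] and record two by-products.

**Remark 1** (The last iteration) The proof in [1] takes $\bar k$ to satisfy $n\mu_{\bar k}\le\epsilon$, which is one iteration more than the loop performs. Lemma 2 and (11) do not use the stopping test, so (ii) also holds under that convention.

**Remark 2** (The published statement) In [1, Theorem 1] the last term in (ii) is printed as $r_{\bar k,1}^Ty_{\bar k,1}$, without $\mu_{\bar k}$. This is a misprint: the bound is deduced there from [1, Lemma 2], which contains the factor. Without the factor the inequality can fail.

To see this, take $n=m=1$, $A_1=b=1$, $\mu_0=2$, $S_{0,0}=3$ and $\epsilon=1.9$, with $C$ arbitrary. By (3) and (4), $D=1-S(1/\mu+r)$. The initial step has $D=-\frac12$, so $S_{0,1}=\frac32$ and $y_{0,1}=C-\frac32$. The residual $r_{0,1}=\beta/6$ is admissible. Since $\theta>\frac19$, we have $\bar k=0$. By (6), the duality gap exceeds $2r_{0,1}y_{0,1}$, which is larger than $\frac32\epsilon+r_{0,1}y_{0,1}$ for large $C$.

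The example shows two more things. First, it has $\lceil18\sqrt nL\rceil=1$ and takes two steps. Some lower bound on $L$ is thus unavoidable in (i) when the initial exact step is counted. Second,

$$\delta_{ex}(S_{0,2},\mu_0)=\frac{1+3\beta}{16}>\frac1{16}=\delta_{ex}(S_{0,1},\mu_0)^2.$$

So the quadratic convergence estimate for exact steps, which the proof of [1, Lemma 7] applies to inexact iterates, needs a residual term. In our proof this effect is included in (7).

**Remark 3** (One step per update suffices) Keep (8), but take only one step at each $\mu_k$, with $e_0=0$ and $e_k\le\gamma\delta_{k-1}^2$. In (10), $\beta+\gamma$ is replaced by $2\gamma$, and the second inequality still holds by (9). Hence $\delta_k\le\frac12$ for all $k$. Stop after the first step with $n\mu_k\le\epsilon$. By (6), that step has $S\bullet X\le\frac32\epsilon$. At most $\lceil9\sqrt nL\rceil$ inexact steps follow the initial one. For linear programming, a one-step result under a different error condition is [10, Theorem 3.3].

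**Remark 4** (Removing the residual term) Consider the last step of Algorithm 1, dropping indices, and put

$$R=\mathcal A^T\big((AA^T)^{-1}r\big),\qquad\hat X=X-\mu R.$$

Then $\mathcal A(\hat X)=b$ by (3). Also $S^{1/2}\hat XS^{1/2}=\mu(I-D-E)$, where $E=S^{1/2}RS^{1/2}$. Since $\operatorname{vec}(R)=A^\dagger r$, we have $\|E\|_F\le e\le\beta/4$. Lemma 1 gives $\delta\le\frac14+\frac{3\gamma}8+\frac\beta4$, so $\|D+E\|_F\le\rho$ by (9). Hence $\hat X$ is strictly primal feasible and, as in (11),

$$C\bullet\hat X-b^Ty=S\bullet\hat X\le\tfrac32\epsilon.$$

## 5 Conclusions

Under the hypotheses of [1], the complexity bound for the short-step inexact dual barrier method follows from the recursion (7) and one induction. The same argument gives the complementarity bound of [1] and its duality gap bound, with the missing factor $\mu$ restored. It also shows that the second Newton step of each iteration can be omitted without reducing $\theta$.
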